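# ON WHICH CONVEX SETS DOES THE NATURAL RESIDUAL NEWTON METHOD NEED NO GLOBALIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on a product $K\times\dots\times K$, where $K\subseteq\mathbb R^d$ is closed and convex with nonempty interior, for mappings $F(x)=x-(A\otimes I)x-q$. We determine the sets $K$ on which the full-step Newton method for the natural residual converges from every starting point, for any number of factors and any $q$. It does so for all $A\ge0$ with spectral radius $\rho(A)<1$ if and only if $K$ is a polyhedron whose outer normals have pairwise nonpositive inner products, such as a regular simplex. It does so for all $A$ with $\rho(|A|)<1$ if and only if $K$ is a rectangular box. In these cases the method terminates finitely. In all other cases it can cycle through points at which the residual is differentiable. With the D-gap safeguard of Kanzow and Fukushima, the method converges on both problem classes for every $K$.

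**Key words:** Variational inequality problem, natural residual, Newton's method, finite termination, cycling, acute-angled polyhedron, D-gap function.

## 1 Introduction

Let $K_1,\dots,K_N\subseteq\mathbb R^d$ be closed convex sets with nonempty interiors, and let $X:=K_1\times\dots\times K_N$. For a matrix $A=(a_{ij})\in\mathbb R^{N\times N}$ and $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^d$, write $(Ax)_i:=\sum_j a_{ij}x_j$. We study the problem of finding $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\forall x\in X,\qquad\text{where } F(x):=x-Ax-q,\tag{1}$$

under one of the assumptions

- **(M)** $A\ge0$ and $\rho(A)<1$;
- **(H)** $\rho(|A|)<1$.

Clearly (M) implies (H). Multiplying a block of $F$ by a positive number does not change the solutions. Hence (M) covers coupling by any nonsingular M-matrix, and (H) coupling by any H-matrix with positive diagonal, once the rows are scaled so that the diagonal entries are at most one. For $d=1$ the problem is box constrained. For $d>1$ it includes discretized vector-valued obstacle problems.

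The solutions of (1) are the zeros of the *natural residual*

$$r_i(x):=x_i-\Pi_i\big((Ax+q)_i\big),\qquad i=1,\dots,N,$$

where $\Pi_i$ is the Euclidean projection onto $K_i$. For box constraints, Kanzow and Fukushima [14] apply a nonsmooth Newton method to $r(x)=0$ and globalize it with the D-gap function. For affine $F$, they show that one step suffices near a b-regular solution. They name the computation of the generalized Jacobian of the projection as the main obstacle to replacing the box by a general convex set.

We ask whether the shape of the set also matters to the Newton iteration itself. Under (H), the projection iteration $x\mapsto x-r(x)$ is a contraction for all sets $K_i$, so the problem is equally benign on every set. For which $K=K_1=\dots=K_N$ can Newton's method then be run without a safeguard?

Call $K$ an *acute-angled polyhedron* if it is an intersection of finitely many halfspaces whose outer normals have pairwise nonpositive inner products. Such a set has no obtuse dihedral angle, and by a theorem of Coxeter [8] it is an orthogonal product of simplices, simplicial cones and a linear space. Call $K$ a *box* if it is a product of closed intervals in some orthonormal basis. The answer, proved in Theorem 5.1, is as follows.

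- The full-step method converges globally on all problems satisfying (M) exactly when $K$ is an acute-angled polyhedron.
- It converges globally on all problems satisfying (H) exactly when $K$ is a box.

In particular, under (M) it always terminates on products of probability simplices, while it can cycle on products of discs or of semidefinite cones.

Earlier global results for the full-step method are mainly of two kinds. The first concerns bounds on scalar variables: M-matrices with one-sided bounds [10, 7] and diagonal dominance conditions [13, 16], with counterexamples for P-matrices in [3]. The second allows nonpolyhedral cones, under norm bounds on the linear part that do not use the shape of the cone [2, 1]. For simplex constraints arising from Allen–Cahn systems, a related active set method is shown to converge locally in [6]. We know of no earlier characterization of the feasible sets. The contributions here are finite termination on acute-angled polyhedra and the construction of cycles on all sets outside the two classes. The sufficiency of the box condition is elementary and is included to make the equivalence self-contained.

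Section 2 describes the iteration and collects some preliminary facts. Finite termination is proved in Section 3, and the cycles are constructed in Section 4. Section 5 contains the characterization and the role of the D-gap function, and Section 6 lists some remaining questions.

A few words on notation. Inequalities and absolute values of vectors and matrices are understood entrywise, and $\|\cdot\|$ is the Euclidean norm. For $x=(x_1,\dots,x_N)$ we put $\omega(x):=(\|x_1\|,\dots,\|x_N\|)^T$, so that $\omega(Ax)\le|A|\,\omega(x)$. The B-subdifferential $\partial_B\Pi(z)$ is the set of limits of Jacobians $\Pi'(z^\ell)$ with $z^\ell\to z$. Standard facts on projections can be found in [9], and those on nonnegative matrices in [4].

## 2 Preliminaries

For a projection $\Pi$ onto a closed convex set, both $\Pi$ and $2\Pi-\mathrm{id}$ are nonexpansive, and every $D\in\partial_B\Pi(z)$ is symmetric with eigenvalues in $[0,1]$. The method under study is the following.

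**Algorithm 2.1** (*Full-Step Newton Method*)

(S.0) Choose $x^0$ and set $k:=0$.

(S.1) If $r(x^k)=0$, stop.

(S.2) Put $z^k:=Ax^k+q$ and select any $D_i^k\in\partial_B\Pi_i(z_i^k)$, $i=1,\dots,N$.

(S.3) Compute $x^{k+1}$ from the linear system

$$x_i^{k+1}=\Pi_i(z_i^k)+D_i^k\,(z_i^{k+1}-z_i^k),\qquad z^{k+1}=Ax^{k+1}+q.\tag{2}$$

Increase $k$ by one and return to (S.1).

System (2) is the Newton equation $H_k(x^{k+1}-x^k)=-r(x^k)$ with $(H_kh)_i:=h_i-D_i^k(Ah)_i$. Every element of $\partial_Br(x^k)$ has this form. Indeed, if row $i$ of $A$ is nonzero, then $x\mapsto(Ax)_i$ is onto, so $r_i$ is differentiable exactly where $\Pi_i$ is differentiable at the corresponding point. If the row is zero, then $D_i^k$ has no effect.

A set $K$ with empty interior can be treated within its affine hull. The component of $r$ orthogonal to the hull decouples from the rest and vanishes after one step.

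**Lemma 2.2** *Assume (H). Then (1) has a unique solution $x^*$, and for all $x$ and $h$,*

$$\omega(x-x^*)\le(I-|A|)^{-1}\omega(r(x)),\qquad \omega(h)\le(I-|A|)^{-1}\omega(H_kh).$$

*In particular, Algorithm 2.1 is well defined, and $x^{k+1}=x^k$ only if $x^k=x^*$.*

**Proof.** We have $(I-|A|)^{-1}\ge0$. With $\lambda:=(I-|A|)^{-1}(1,\dots,1)^T$ there is a $p<1$ such that

$$\lambda>0,\qquad |A|\lambda\le p\lambda.\tag{3}$$

Hence $x\mapsto x-r(x)$ is a contraction in the norm $\max_i\|x_i\|/\lambda_i$. The two estimates follow from $\omega(x-x^*)\le\omega(r(x))+|A|\,\omega(x-x^*)$ and $\omega(h)\le\omega(H_kh)+|A|\,\omega(h)$. □

If the coupling is weak enough, the shape of the sets plays no role. The argument is of the kind used for cones in [2, 1].

**Proposition 2.3** *If $\rho(|A|)<1/2$, then Algorithm 2.1 converges to $x^*$ from every starting point.*

**Proof.** Let $z^*:=Ax^*+q$. By (2),

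$$x_i^{k+1}-x_i^*=D_i^k(z_i^{k+1}-z_i^*)+\big[\Pi_i(z_i^k)-\Pi_i(z_i^*)-D_i^k(z_i^k-z_i^*)\big].$$

Both $\Pi_i-\frac12\mathrm{id}$ and $D_i^k-\frac12I$ are Lipschitz with constant $\frac12$, so the bracket has norm at most $\|z_i^k-z_i^*\|$. It follows that $\omega(x^{k+1}-x^*)\le(I-|A|)^{-1}|A|\,\omega(x^k-x^*)$. The matrix on the right has spectral radius $\rho(|A|)/(1-\rho(|A|))<1$. □

The constant $1/2$ cannot be increased.

**Example 2.4** Let $N=1$, $A=p$, $q=(0,1-p)$ and $K=\{v\in\mathbb R^2\mid v_2\le-\varepsilon|v_1|\}$, where $0<\varepsilon<1$. The edges of $K$ have directions $e_\pm=(\pm1,-\varepsilon)$ and outer normals $n_\pm=(\pm\varepsilon,1)$. If $e_+^Tz^k>0$ and $n_+^Tz^k>0$, then (2) gives $x^{k+1}=(-\varepsilon,\varepsilon^2)/(1+\varepsilon^2)$, and

$$e_-^Tz^{k+1}=\frac{\varepsilon(2p-1-\varepsilon^2)}{1+\varepsilon^2},\qquad n_-^Tz^{k+1}=\frac{2p\varepsilon^2}{1+\varepsilon^2}+1-p .$$

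Both numbers are positive for $(1+\varepsilon^2)/2<p<1$. By symmetry, the iterates then alternate between the points $(\pm\varepsilon,\varepsilon^2)/(1+\varepsilon^2)$.

A boundary point of $K$ is *regular* if exactly one supporting hyperplane passes through it. Let $\mathcal N(K)$ be the set of unit outer normals at regular points. We use the following result [17, Theorem 18.8]:

**(R)** *A closed convex set with nonempty interior is the intersection of its supporting halfspaces at regular boundary points.*

**Lemma 2.5** *Let $K$ be closed and convex with nonempty interior.*

*(a) $K$ is an acute-angled polyhedron if and only if no $\nu,\nu'\in\mathcal N(K)$ satisfy $0<\nu^T\nu'<1$.*

*(b) $K$ is a box if and only if no $\nu,\nu'\in\mathcal N(K)$ satisfy $0<|\nu^T\nu'|<1$.*

**Proof.** The regular normals of a polyhedron occur among the normals of any finite description by halfspaces. This gives both "only if" parts. Conversely, under the condition in (a), distinct elements of $\mathcal N(K)$ have distance at least $\sqrt2$. So $\mathcal N(K)$ is finite, and (R) applies. Under the condition in (b), $\mathcal N(K)$ consists of vectors of an orthonormal basis and their negatives, and (R) shows that $K$ is a box. □

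## 3 Finite Termination

In this section, $\nu_1,\dots,\nu_m$ are unit vectors with $\nu_j^T\nu_l\le0$ for $j\ne l$, and $V$ is the matrix with rows $\nu_j^T$. We assume that

$$K_i=\{v\in\mathbb R^d\mid Vv\le c_i\},\qquad i=1,\dots,N,\tag{4}$$

with nonempty interiors. The vectors $c_i\in\mathbb R^m$ may depend on $i$.

For $J\subseteq\{1,\dots,m\}$ with complement $\bar J$, let $E_{iJ}:=\{v\mid(Vv)_J=(c_i)_J\}$. We call $J$ *admissible* for $i$ if $E_{iJ}$ meets $K_i$. In that case we define the cell

$$Z_{iJ}:=\Big\{v+\sum_{j\in J}\mu_j\nu_j\ \Big|\ v\in K_i\cap E_{iJ},\ \mu_j\ge0\Big\}.$$

The Gram matrix $\Gamma:=VV^T$ has nonpositive off-diagonal entries.

**Lemma 3.1** *(a) If $J$ is admissible for $i$, then the vectors $\nu_j$, $j\in J$, are linearly independent, and $\Gamma_{JJ}^{-1}\ge0$.*

*(b) In iteration $k$ of Algorithm 2.1 there are admissible sets $J=J_i^k$ such that $z_i^k\in Z_{iJ}$ and $x_i^{k+1}$ is the orthogonal projection of $z_i^{k+1}$ onto $E_{iJ}$.*

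**Proof.** (a) Suppose that $\sum_{j\in J}\mu_j\nu_j=0$, and split $\mu$ into its positive and negative parts $\mu^\pm$. Then $u:=\sum\mu_j^+\nu_j=\sum\mu_j^-\nu_j$ satisfies $\|u\|^2=\sum_{j\neq l}\mu_j^+\mu_l^-\,\nu_j^T\nu_l\le0$, so $u=0$. Take $v\in K_i\cap E_{iJ}$ and an interior point $v^\circ$ of $K_i$. Since $\nu_j^T(v^\circ-v)<0$ for all $j\in J$, the equation $u^T(v^\circ-v)=0$ forces $\mu^+=\mu^-=0$. Thus $\Gamma_{JJ}$ is positive definite with nonpositive off-diagonal entries, and so its inverse is nonnegative.

(b) The cells are finitely many closed convex sets covering $\mathbb R^d$, so those with nonempty interior already cover $\mathbb R^d$. On $Z_{iJ}$, the map $\Pi_i$ agrees with the projection onto $E_{iJ}$. Hence, wherever $\Pi_i'(z)$ exists, it is the linear part of the projection onto $E_{iJ}$ for some $J$ with $z\in Z_{iJ}$. The same holds for each element of $\partial_B\Pi_i(z)$ by passing to the limit. Now use (2). □

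The iterates $x^k$ need not be monotone. We show that they are affine images of a monotone sequence in $(\mathbb R^m)^N$, on which the method acts like Howard's policy iteration [11, 7]. For cones, the link between nonpositive inner products of normals and order properties of the projection goes back to Isac and Németh [12].

**Theorem 3.2** *Let the sets $K_i$ be given by (4), and assume (M). Then Algorithm 2.1 reaches $x^*$ in finitely many steps, for every $x^0$ and all choices in (S.2).*

**Proof.** Let $\bar x$ solve $\bar x=A\bar x+q$, and put $b_i:=V\bar x_i-c_i$. For $J$ admissible for $i$ and $w\in\mathbb R^m$, define $\varphi=\varphi_{iJ}(w)\in\mathbb R^m$ by

$$\varphi_{\bar J}=w_{\bar J},\qquad(\Gamma\varphi)_J=(b_i)_J .$$

Then $\bar x_i-V^T\varphi_{iJ}(w)$ is the projection of $\bar x_i-V^Tw$ onto $E_{iJ}$. The map $\varphi_{iJ}$ is affine, and its linear part $R_J$ is given by

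$$(R_Jw)_{\bar J}=w_{\bar J},\qquad(R_Jw)_J=-\Gamma_{JJ}^{-1}\Gamma_{J\bar J}\,w_{\bar J}.$$

By Lemma 3.1 (a), we have $R_J\ge0$.

We first show that the cell containing a point gives the largest value:

$$\bar x_i-V^Tw\in Z_{iJ}\quad\Longrightarrow\quad\varphi_{iL}(w)\le\varphi_{iJ}(w)\ \text{ for every admissible }L.\tag{5}$$

Let $\varphi:=\varphi_{iJ}(w)$. By the definition of the cell and the linear independence in Lemma 3.1 (a), we have $\varphi\ge w$ and $\bar x_i-V^T\varphi\in K_i$. The latter means $\Gamma\varphi\ge b_i$. Therefore $\delta:=\varphi-\varphi_{iL}(w)$ satisfies $\delta_{\bar L}\ge0$ and $(\Gamma\delta)_L\ge0$. It follows that $\Gamma_{LL}\delta_L\ge-\Gamma_{L\bar L}\delta_{\bar L}\ge0$, so $\delta_L\ge0$. This proves (5).

The matrix $I-\Gamma$ is symmetric and nonnegative, with largest eigenvalue at most one. The Perron vectors of its irreducible blocks combine to a vector $e>0$ with $\Gamma e\ge0$. This gives $R_Je\le e$ for every admissible $J$.

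Define a nonnegative linear map $\mathcal R_k$ on $(\mathbb R^m)^N$ by $(\mathcal R_ky)_i:=R_{J_i^k}(Ay)_i$. By (3), it sends the positive vector $(\lambda_ie)_i$ to a vector that is at most $p\,(\lambda_ie)_i$. Hence $(I-\mathcal R_k)^{-1}$ exists and is nonnegative. In particular, there is a unique $y^{k+1}$ with

$$y_i^{k+1}=\varphi_{iJ_i^k}\big((Ay^{k+1})_i\big),\qquad i=1,\dots,N.\tag{6}$$

The vectors $\bar x_i-V^Ty_i^{k+1}$ solve the system described in Lemma 3.1 (b). Since that system has only one solution,

$$x_i^{k+1}=\bar x_i-V^Ty_i^{k+1},\qquad z_i^{k+1}=\bar x_i-V^T(Ay^{k+1})_i .$$

Now let $k\ge1$. Since $z_i^k\in Z_{iJ_i^k}$, statement (5) yields

$$y_i^k=\varphi_{iJ_i^{k-1}}\big((Ay^k)_i\big)\le\varphi_{iJ_i^k}\big((Ay^k)_i\big).$$

Subtracting this from (6), we obtain $(I-\mathcal R_k)(y^{k+1}-y^k)\ge0$, and therefore $y^{k+1}\ge y^k$.

The vector $y^{k+1}$ is determined by the sets $J_i^k$, so it has only finitely many possible values. If the algorithm did not stop, we would thus have $y^{k+1}=y^k$ for some $k$. Then $x^{k+1}=x^k$, and $x^k=x^*$ by Lemma 2.2, a contradiction. □

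On boxes, the signs of the entries of $A$ do not matter.

**Proposition 3.3** *Let $K_1=\dots=K_N$ be a box, and assume (H). Then Algorithm 2.1 reaches $x^*$ in finitely many steps, for every $x^0$ and all choices in (S.2).*

**Proof.** A box has the form (4), so by Lemma 3.1 (b) the iterates take only finitely many values. If the algorithm does not stop, then $x^s=x^t$ for some $s<t$.

Fix one coordinate of the box, with bounds $l<u$ (possibly infinite), and regard $x_i^k$ and $z_i^k$ as real numbers. Let $I_i$ be the smallest interval containing $z_i^s,\dots,z_i^t$. Let $\xi_i$ be the length of the smallest interval containing $x_i^{s+1},\dots,x_i^t$. Since $x^s=x^t$, the length of $I_i$ is at most $(|A|\xi)_i$.

For each $k$ with $s\le k<t$, one of three alternatives holds:

- $z_i^k\le l$ and $x_i^{k+1}=l$;
- $l\le z_i^k\le u$ and $x_i^{k+1}=z_i^{k+1}$;
- $z_i^k\ge u$ and $x_i^{k+1}=u$.

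If the same alternative holds for all these $k$, then $x_i^{k+1}$ is constant or always equals $z_i^{k+1}$. Otherwise, every bound that occurs lies between two of the numbers $z_i^k$, so all $x_i^{k+1}$ belong to $I_i$. In each case $\xi_i$ is at most the length of $I_i$.

Thus $\xi\le|A|\xi$, and so $\xi=0$. As this holds in every coordinate, $x^{s+1}=x^s=x^*$, a contradiction. □

## 4 Cycling

Example 2.4 relies on a corner at which two normals form an acute angle. We now show that any two such normals produce a cycle. They may belong to points far apart, and nothing is assumed about the boundary elsewhere.

**Theorem 4.1** *Let $\mathcal K$ be a family of closed convex subsets of $\mathbb R^d$ with nonempty interiors, and let $\mathcal N:=\bigcup_{K\in\mathcal K}\mathcal N(K)$. Suppose that $\theta:=\nu_1^T\nu_2\in(0,1)$ for some $\nu_1,\nu_2\in\mathcal N$. Then there are $N$, sets $K_1,\dots,K_N\in\mathcal K$, a matrix $A$, and vectors $q$ and $x^0$ such that*

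*(a) $A\ge0$ has zero diagonal, and all its row sums equal some $p<1$;*

*(b) the sequence generated by Algorithm 2.1 is periodic and not constant;*

*(c) $\Pi_i$ is differentiable at $z_i^k$ for all $i$ and $k$.*

By (c), the cycle does not depend on any choice in (S.2).

The idea is to read (2) as a rule that turns a periodic input $(z_i^k)_k$ into a periodic output $(x_i^k)_k$. We find finitely many inputs, each of which lies in the interior of the convex hull of the outputs, up to a constant. The convex weights then form $A$, and the constants form $q$. The inputs come from an invariant convex set, in the spirit of extremal norms for the joint spectral radius [18].

We begin with a reduction. Consider the subspaces $W$ that contain $\nu_1+\nu_2$ and satisfy $\mathcal N\subseteq W\cup W^\perp$. They are closed under intersection, so there is a smallest one, which we call $W$. It contains $\nu_1$ and $\nu_2$, since neither is orthogonal to $\nu_1+\nu_2$.

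By (R), each $K\in\mathcal K$ splits as $K'+K''$ with $K'\subseteq W$ and $K''\subseteq W^\perp$. Within $W$, the regular normals of $K'$ are the elements of $\mathcal N(K)\cap W$. A cycle for sets $K_i'$ extends to the sets $K_i$: keep the $W^\perp$-component of $x_i^k$ at an interior point $v_i$ of $K_i''$, and take $v-Av$ as the $W^\perp$-component of $q$. We may therefore replace $\mathbb R^d$ by $W$ and assume:

**(I)** *The only subspace $U$ with $\nu_1+\nu_2\in U$ and $\mathcal N\subseteq U\cup U^\perp$ is $\mathbb R^d$.*

Next put

$$\kappa:=\tfrac12(1+\theta)(2-\theta)=1+\tfrac12\theta(1-\theta)>1,$$

and fix an integer $T\ge2$ with $\kappa^{T-1}>T$. Let $\mathcal S$ be the space of maps $s:\mathbb Z/T\mathbb Z\to\mathbb R^d$, where maps differing by a constant are identified. Equip $\mathcal S$ with any norm. We write $\mathbf 1_t$ for the indicator function of $t$, and $\sigma$ for the shift $(\sigma s)(t):=s(t-1)$.

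For $\nu\in\mathcal N$, call $t$ a *$\nu$-peak* of $s$ if $\nu^Ts(t)\ge\nu^Ts(t')$ for all $t'\ne t$. Call the peak *strict* if all these inequalities are strict. Define a linear map on $\mathcal S$ by

$$L_{\nu,t}\,s:=s+\big[\nu^T(s(t)-s(t+1))\big]\,\nu\,\mathbf 1_{t+1}.$$

It moves $s(t+1)$ along $\nu$ to the level of $s(t)$. The first lemma shows that Newton's method performs this operation approximately near a regular boundary point.

**Lemma 4.2** *Let $\nu\in\mathcal N(K)$, let $t$ be a strict $\nu$-peak of $s$, and let $\varepsilon>0$. For every sufficiently small $\delta>0$ there are maps $z,x:\mathbb Z/T\mathbb Z\to\mathbb R^d$ such that the projection $\Pi$ onto $K$ is differentiable at every $z(k)$,*

$$x(k+1)=\Pi(z(k))+\Pi'(z(k))\,\big(z(k+1)-z(k)\big)\quad\text{for all }k,\tag{7}$$

*and, in $\mathcal S$, $z=\delta s$ and $\|x/\delta-L_{\nu,t}s\|\le\varepsilon$.*

**Proof.** Let $b$ be a regular boundary point with normal $\nu$. As $\delta\downarrow0$, the sets $K_\delta:=(K-b)/\delta$ increase, and the closure of their union is $H:=\{v\mid\nu^Tv\le0\}$. Hence every compact subset of $\operatorname{int}H$ lies in $\operatorname{int}K_\delta$ for small $\delta$. Also, the projection $\Pi_\delta$ onto $K_\delta$ converges to the projection onto $H$, uniformly on compact sets.

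Choose $\eta>0$ smaller than all the numbers $\nu^T(s(t)-s(k))$, $k\ne t$. Choose a closed cube $Q$ with nonempty interior in $\{w\mid\nu^Tw>0,\ \|w\|\le\eta\}$. On $Q$, the projection onto $H$ is $P:=I-\nu\nu^T$. The mean of $\Pi_\delta'$ over $Q$ is an integral of the values of $\Pi_\delta$ on the boundary of $Q$, so it tends to $P$.

For symmetric $D$ with eigenvalues in $[0,1]$, the Frobenius norm satisfies

$$\|D-P\|_F^2\le\operatorname{tr}D-2\operatorname{tr}(DP)+\operatorname{tr}P.$$

The right-hand side is affine in $D$ and vanishes at $D=P$. So the mean of $\|\Pi_\delta'-P\|_F^2$ over $Q$ tends to zero. For every small $\delta$, we can therefore find $w\in Q$ at which $D:=\Pi_\delta'(w)$ exists and $\|D-P\|_F\le\eta$.

Put $z(k):=b+\delta\,(w+s(k)-s(t))$, and define $x$ by (7). For $k\ne t$ and small $\delta$, the point $z(k)$ lies in $\operatorname{int}K$, so $x(k+1)=z(k+1)$. Moreover,

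$$x(t+1)=b+\delta\big(\Pi_\delta(w)+D(s(t+1)-s(t))\big).$$

On the other hand, $(L_{\nu,t}s)(t+1)-s(t)=P(s(t+1)-s(t))$. Thus $x$ agrees with $b+\delta\,(w+L_{\nu,t}s-s(t))$ except at $t+1$. Since $0\in K_\delta$, we have $\|\Pi_\delta(w)-w\|\le\eta$, so the difference at $t+1$ is at most $\delta\eta\,(1+\|s(t+1)-s(t)\|)$. The assertion follows if $\eta$ is chosen small enough. □

The acute angle enters in the next lemma. It lets these operations amplify a single pulse exponentially in $T$, whereas recovering a pulse costs only a factor $T$.

**Lemma 4.3** *Let $B\subseteq\mathcal S$ be convex with $0\in\operatorname{int}B$ and $\sigma B\subseteq B$. Suppose that $L_{\nu,t}s\in B$ whenever $s\in B$, $\nu\in\mathcal N$, and $t$ is a $\nu$-peak of $s$. Then $B=\mathcal S$.*

**Proof.** The sum of all $T$ shifts of $s$ is constant, so $-s=\sum_{j=1}^{T-1}\sigma^js$ in $\mathcal S$. By convexity,

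$$s,s'\in B\quad\Longrightarrow\quad(s'-s)/T\in B.\tag{8}$$

It follows that $U:=\{u\in\mathbb R^d\mid a\,u\mathbf 1_0\in B\text{ for all }a>0\}$ is a subspace.

Let $u\in U$ and $\nu\in\mathcal N$ with $\nu^Tu\ne0$. We may assume $\nu^Tu>0$. Then $0$ is a $\nu$-peak of $s=a\,u\mathbf 1_0$, and $L_{\nu,0}s-s=a(\nu^Tu)\,\nu\mathbf 1_1$. By (8) and shift invariance, $\nu\in U$. Hence $\mathcal N\subseteq U\cup U^\perp$.

We now show that $u:=\nu_1+\nu_2$ lies in $U$. Take $a>0$ with $a\,u\mathbf 1_0\in B$. We claim that

$$s_t:=a\sum_{j=0}^{t}\kappa^j\,u\mathbf 1_j\in B\qquad\text{for }t=0,\dots,T-1 .$$

Suppose that $s_t\in B$ with $t\le T-2$, and let $\beta:=a\kappa^t(1+\theta)$. Then $t$ is both a $\nu_1$-peak and a $\nu_2$-peak of $s_t$, with level $\beta$ in both cases, and $s_t(t+1)=0$. Applying $L_{\nu_1,t}$ changes the entry at $t+1$ to $\beta\nu_1$. Since $\theta\beta\le\beta$, the index $t$ is still a $\nu_2$-peak. Applying $L_{\nu_2,t}$ next, we obtain

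$$s_t+\beta\big(\nu_1+(1-\theta)\nu_2\big)\mathbf 1_{t+1}\in B .$$

The same holds with $\nu_1$ and $\nu_2$ interchanged. The midpoint of these two elements is $s_t+\frac12\beta(2-\theta)\,u\mathbf 1_{t+1}=s_{t+1}$. This proves the claim.

Applying (8) to $s_{T-2}$ and $s_{T-1}$ and shifting, we get $(\kappa^{T-1}/T)\,a\,u\mathbf 1_0\in B$. Since $\kappa^{T-1}>T$, repeating the argument shows that $u\in U$.

By (I), we have $U=\mathbb R^d$. Thus $B$ contains $v\mathbf 1_t$ for all $v\in\mathbb R^d$ and all $t$, and convexity gives $B=\mathcal S$. □

**Lemma 4.4** *There are finitely many triples $(\nu^j,t^j,s^j)$, where $\nu^j\in\mathcal N$ and $t^j$ is a strict $\nu^j$-peak of $s^j\in\mathcal S$, such that every $s^j$ lies in the interior of the convex hull of the elements $y^l:=L_{\nu^l,t^l}\,s^l$.*

**Proof.** Fix a shift-invariant polytope $B_0\subseteq\mathcal S$ with $0\in\operatorname{int}B_0$. Call a finite family of triples with strict peaks *supported* if all its $s^j$ lie in the interior of its polytope $\operatorname{conv}(B_0\cup\{y^l\}_l)$. The empty family is supported, and so are shifts and finite unions of supported families.

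Let $B$ be the closure of the union of the polytopes of all supported families. Then $B$ is convex and shift invariant. Every point of $\operatorname{int}B$ lies in the interior of a simplex whose vertices belong to this union. Hence every finite subset of $\operatorname{int}B$ lies in the interior of the polytope of a single supported family.

Let $s\in B$ have a $\nu$-peak at $t$. Choose $a>0$ with $a\nu\mathbf 1_t\in\operatorname{int}B_0$. For $0<\tau<1$, the element $s_\tau:=(1-\tau)s+\tau a\nu\mathbf 1_t$ lies in $\operatorname{int}B$ and has a strict $\nu$-peak at $t$. So the triple $(\nu,t,s_\tau)$ can be added to some supported family, which gives $L_{\nu,t}s_\tau\in B$. Letting $\tau\downarrow0$, we obtain $L_{\nu,t}s\in B$.

By Lemma 4.3, $B=\mathcal S$. Hence the polytope of some supported family contains $B_0$ in its interior. None of its vertices lies in $B_0$, so it equals $\operatorname{conv}\{y^l\}_l$. This family has the required property. □

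**Proof of Theorem 4.1.** Take the triples of Lemma 4.4, indexed by $j=1,\dots,n$, and choose $K_j\in\mathcal K$ with $\nu^j\in\mathcal N(K_j)$. There are $p\in(0,1)$ and $\varepsilon>0$ such that the closed $\varepsilon$-ball around each $s^j/p$ lies in $\operatorname{conv}\{y^l\}_l$.

Apply Lemma 4.2 to each triple, with this $\varepsilon$ and a common $\delta$. We obtain maps $z_j$ and $x_j$ satisfying (7), with $z_j=\delta s^j$ and $\|x_j/\delta-y^j\|\le\varepsilon$ in $\mathcal S$. A comparison of support functions shows that $s^j/p\in\operatorname{conv}\{x_l/\delta\}_l$. So there are numbers $a_{jl}\ge0$ with $\sum_la_{jl}=p$ and

$$z_j=\sum_la_{jl}\,x_l\quad\text{in }\mathcal S .$$

This means that $q_j:=z_j(k)-\sum_la_{jl}x_l(k)$ does not depend on $k$.

Put $x^k:=(x_1(k),\dots,x_n(k))$. Then $Ax^k+q=(z_1(k),\dots,z_n(k))$, and (7) is exactly (2). The sequence is $T$-periodic. It is not constant, because each $z_j$ has a strict peak. In particular, it never meets $x^*$.

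Finally, the sequence $(x^k,x^k)$ is a Newton sequence for the matrix $\begin{pmatrix}0&A\\A&0\end{pmatrix}$ and the vector $(q,q)$. This matrix has zero diagonal and the same row sums. □

## 5 Characterization and D-Gap Globalization

We can now answer the question of the introduction.

**Theorem 5.1** *Let $K\subseteq\mathbb R^d$ be closed and convex with nonempty interior, and let $K_1=\dots=K_N=K$.*

*(a) Algorithm 2.1 converges for all $N$, $q$, $x^0$ and all $A$ satisfying (M) if and only if $K$ is an acute-angled polyhedron.*

*(b) Algorithm 2.1 converges for all $N$, $q$, $x^0$ and all $A$ satisfying (H) if and only if $K$ is a box.*

*When the condition on $K$ holds, the algorithm terminates finitely for all choices in (S.2). When it fails, the algorithm cycles through points of differentiability of $r$, for some problem of the respective class in which $A$ has zero diagonal and $\|A\|_\infty<1$.*

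**Proof.** Sufficiency is given by Theorem 3.2 and Proposition 3.3. If $K$ is not an acute-angled polyhedron, then by Lemma 2.5 (a) we can apply Theorem 4.1 with $\mathcal K=\{K\}$.

If $K$ is not a box, then by Lemma 2.5 (b) we can apply Theorem 4.1 with $\mathcal K=\{K,-K\}$. This gives a cycle on sets $K_i=\epsilon_iK$ with $\epsilon_i=\pm1$. Replace $x_i$, $q_i$ and $a_{ij}$ by $\epsilon_ix_i$, $\epsilon_iq_i$ and $\epsilon_i\epsilon_ja_{ij}$. The result is a cycle on $K^N$ with the same matrix $|A|$. □

Table 1 applies the theorem to some common sets. The simplex is taken within its affine hull.

Table 1: Behaviour of Algorithm 2.1 on $K^N$

| $K$ | under (M) | under (H) |
|---|---|---|
| box, orthant | terminates | terminates |
| probability simplex with at least three vertices | terminates | can cycle |
| monotone cone $\{v_1\le\dots\le v_d\}$, $d\ge3$ | terminates | can cycle |
| $\ell_1$-ball, $d\ge3$ | can cycle | can cycle |
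| Euclidean ball, $d\ge2$ | can cycle | can cycle |
| second-order cone, $d\ge3$ | can cycle | can cycle |
| semidefinite cone of order at least two | can cycle | can cycle |

It remains to check that the safeguard of [14] removes these cycles. Let $0<\alpha<1<\beta$, and let $y_\gamma(x)$ be the maximizer in

$$g_\gamma(x):=\max_{y\in X}\Big\{F(x)^T(x-y)-\tfrac\gamma2\|x-y\|^2\Big\}.$$

The D-gap function $g:=g_\alpha-g_\beta$ is continuously differentiable, with

$$\nabla g(x)=F'(x)^T(y_\beta-y_\alpha)+\beta(x-y_\beta)-\alpha(x-y_\alpha),$$

see [19]. It also lies between two positive multiples of $\|r(x)\|^2$ [14, Proposition 2.3]. Both facts hold for every closed convex $X$.

The method of [14] has parameters $\eta\in(0,1)$, $\rho_0>0$ and $p_0>1$. It takes the Newton step $h^k$ if $g(x^k+h^k)\le\eta g(x^k)$. Otherwise it performs an Armijo search. The search is along $h^k$ if $\nabla g(x^k)^Th^k\le-\rho_0\|h^k\|^{p_0}$, and along $-\nabla g(x^k)$ if not. The following proof adapts the P-matrix argument of [15] to blocks.

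**Proposition 5.2** *Under (H), the safeguarded method converges to $x^*$ from every starting point, for arbitrary sets $K_i$.*

**Proof.** Suppose first that $\nabla g(x)=0$. The vector $n_\gamma:=\gamma(x-y_\gamma)-F(x)$ is normal to $X$ at $y_\gamma$. With $\Delta:=y_\beta-y_\alpha$ and $n:=n_\beta-n_\alpha$, we have $\Delta-A^T\Delta+n=0$ and $\Delta_i^Tn_i\ge0$ for each $i$. Hence $\omega(\Delta)\le|A|^T\omega(\Delta)$, so $\Delta=0$ and $n=0$. Now $n=(\beta-\alpha)(x-y_\alpha)$ gives $x=y_\alpha$. So $x^*$ is the only stationary point of $g$.

The values $g(x^k)$ are nonincreasing, so the iterates are bounded by Lemma 2.2. If the first test succeeds infinitely often, then $g(x^k)\to0$.

Otherwise the method is eventually an Armijo descent method. The matrices $H_k$ and $H_k^{-1}$ are uniformly bounded. Along any subsequence converging to a nonstationary point, the search directions are therefore bounded, and their directional derivatives stay below a negative constant. For such directions, every accumulation point of an Armijo method is stationary [5, Proposition 1.2.1]. So again $g(x^k)\to0$.

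In both cases $r(x^k)\to0$, and Lemma 2.2 gives $x^k\to x^*$. □

## 6 Final Remarks

We have determined the convex sets on which the natural residual Newton method can do without globalization, for M-matrix and for H-matrix coupling of identical factors. The restriction to boxes in [14] thus matters for more than the cost of computing projections.

The construction in Section 4 gives an explicit period. For the Euclidean ball, one may take $\theta=1/2$ and $T=30$. It gives no explicit values of $N$ and $p$, and Proposition 2.3 shows only that $p\ge1/2$ is necessary. The exact threshold for a particular set, such as the ball, remains to be found.

The matrices in Theorem 4.1 need not be symmetric. Example 2.4 shows that symmetry does not help at an obtuse corner, but we do not know whether it prevents cycling on balls or semidefinite cones. Finally, Theorem 3.2 gives no polynomial bound on the number of iterations. Such a bound would be of particular interest for products of probability simplices.
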